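\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\mD}{\mathcal D}
\newcommand{\mV}{\mathcal V}
\newcommand{\bx}{\mathbf x}
\newcommand{\bs}{\mathbf s}
\newcommand{\bv}{\mathbf v}
\newcommand{\bg}{\mathbf g}
\newcommand{\lmo}{\mathrm{LMO}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}

\title{Runge-Kutta Frank-Wolfe Does Not Accelerate,\\ and a Single Step Shows Why}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Frank-Wolfe method is the Euler discretization of a flow that can converge at any polynomial rate. Chen, Lee and Sun showed that Runge-Kutta discretizations of this flow nevertheless have worst-case rate of order $1/k$. Their lower bound takes four lemmas, the longest of which controls the whole trajectory by induction. We prove it instead by expanding a single step and applying the triangle inequality. The argument needs no information about the trajectory, dispenses with their positivity assumption, and gives a leading constant that vanilla Frank-Wolfe attains. Moving the minimizer of their example also removes their assumption on the weights, which excludes the classical fourth-order scheme. The matching upper bound follows from the same expansion.
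\end{abstract}

\section{Introduction}

The method of \citet{fw56} minimizes a differentiable convex function $f:\R^n\to\R$ over a compact convex set $\mD$ without projections. Its access to $\mD$ is through a \emph{linear minimization oracle}, which returns a point
\[
\lmo(\bx)\in\operatorname*{argmin}_{\bs\in\mD}\ \nabla f(\bx)^T\bs .
\]
With step sizes fixed in advance \citep{dh78,jaggi13}, the iteration reads
\[
\bx^{(k+1)}=(1-\gamma_k)\bx^{(k)}+\gamma_k\,\lmo(\bx^{(k)}),
\qquad \gamma_k=\frac{c}{c+k},
\tag{FW}
\]
where $c>0$. The standard choice $c=2$ gives objective error $O(1/k)$ for smooth $f$.

\paragraph{The flow and its discretizations.}
The iteration (FW) is Euler's method for
\[
\dot x(t)=\frac{c}{c+t}\big(\lmo(x(t))-x(t)\big),
\]
a flow that goes back to \citet{jg99} and has objective error $O(t^{-c})$. \citet{cls21} asked whether a Runge-Kutta discretization (FW-RK) retains some of this speed. Their main result is that it does not. They bound the objective error by $O(1/k)$ (their Proposition~5.1). They then give a scalar problem on which, under two assumptions on the scheme, the iterates approach the solution no faster than $1/k$ (Proposition~5.2), and they transfer this to the objective (Corollary~5.3). These results reappear in \citet{cs22,cs23}.

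\paragraph{The existing proof.}
The only proof of the scalar lower bound that we know of is the one in \citet[Appendix~C]{cls21} and \citet[Appendix~E]{cs22}. It first establishes the \emph{upper} bound $|\bx^{(k)}|=O(1/k)$, by induction on $k$ with cases on the signs of the stages. This is combined with the Woodbury identity to estimate each stage increment. Two more lemmas show that the steps are long, and that long steps prevent fast convergence. We keep their example, and their idea of bounding a step from below by a signed sum of the Runge-Kutta weights.

\paragraph{Other lower bounds.}
For the one-stage method with general step sizes, \citet[Theorem~2]{harks26} uses oscillation between vertices to bound from below the larger of two consecutive errors. Our bound has the same two-iterate form. The sparsity argument of \citet{jaggi13} (see also \citealp{lan13}) gives objective error $\Omega(1/k)$ for a much wider class of methods, but in a dimension that grows with $k$. \citet{pokutta26} obtains such bounds on a single set of infinite dimension. Neither of these constructions gives the rate on a fixed scalar problem.

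\paragraph{Contributions.}
We derive both bounds from one elementary estimate, Lemma~\ref{lem:step}.
\begin{itemize}
\item (Simpler proof.) The lower bound needs no prior estimate of $\bx^{(k)}$, because the factor $1-\gamma_k$ absorbs the part of the remainder that depends on $\bx^{(k)}$. This removes the induction on $k$, the sign cases and the matrix inverses.
\item (Wider scope.) Every explicit scheme is covered, including those with negative weights, cancelling weights or infeasible iterates.
\end{itemize}

\section{Runge-Kutta steps}

\subsection{The family of methods}

An explicit $q$-stage method is specified by a strictly lower triangular $A\in\R^{q\times q}$ and vectors $\beta,\omega\in\R^q$ with $\sum_i\beta_i=1$. At step $k\ge0$ it computes, for $i=1,\dots,q$,
\[
\bar\bx_i=\bx^{(k)}+\sum_{j<i}A_{ij}\xi_j,\qquad
\bs_i=\lmo(\bar\bx_i),\qquad
\xi_i=\bar\gamma_i(\bs_i-\bar\bx_i),\qquad
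\bar\gamma_i=\frac{c}{c+k+\omega_i},
\]
and moves to
\[
\bx^{(k+1)}=\bx^{(k)}+\sum_{i=1}^q\beta_i\xi_i .
\tag{FW-RK}
\]
We assume that $c+k+\omega_i$ never vanishes, so that the method is defined. Norms are Euclidean unless marked otherwise, and $f^*=\min_\mD f$.

\subsection{One RK step is nearly one FW step}

To first order, the stages merely replace the oracle's answer by a weighted sum of $q$ answers.

\begin{lemma}[One step]\label{lem:step}
There is a constant $C$, depending only on $c,A,\beta,\omega$, with the following property. At any step $k$, write
\[
\bx=\bx^{(k)},\qquad \gamma=\gamma_k,\qquad \bv=\sum_i\beta_i\bs_i,\qquad r=\max_{\bs\in\mD}\|\bs-\bx\|.
\]
Then $\|\bar\bx_i-\bx\|\le C\gamma r$ for all $i$, and
\begin{equation}\label{eq:step}
\big\|\bx^{(k+1)}-(1-\gamma)\bx-\gamma\bv\big\|\le C\gamma^2r .
\end{equation}
\end{lemma}

\begin{proof}
Implied constants depend only on $c,A,\beta,\omega$. Since $\bar\gamma_i/\gamma\to1$ as $k\to\infty$, we have $\bar\gamma_i=O(\gamma)$ and $\gamma-\bar\gamma_i=\omega_i\gamma\bar\gamma_i/c=O(\gamma^2)$. Suppose that $\xi_j=O(\gamma r)$ for all $j<i$, which is vacuous for $i=1$. Then $\bar\bx_i-\bx=O(\gamma r)$, and so
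\[
\xi_i-\gamma(\bs_i-\bx)=(\bar\gamma_i-\gamma)(\bs_i-\bx)-\bar\gamma_i(\bar\bx_i-\bx)=O(\gamma^2r).
\]
As $\gamma\le1$, this gives $\xi_i=O(\gamma r)$, so these estimates hold at all $q$ stages. Multiplying the display by $\beta_i$ and summing over $i$ gives \eqref{eq:step}.
\end{proof}

\section{RK convergence rates}

\subsection{FW-RK is no slower than FW}

\begin{proposition}[Upper bound]\label{prop:upper}
Let $f$ be convex with $L$-Lipschitz gradient, and let $c>1$. Then every FW-RK method satisfies $f(\bx^{(k)})-f^*\le O(1/k)$.
\end{proposition}

Appendix~\ref{app:upper} has the proof. The original proof uses the same hypotheses; in particular, it divides by $c-1$.

\subsection{FW-RK is no faster than FW}

\paragraph{A scalar problem.}
For $\theta\in[0,1)$ and $\varepsilon>0$, consider
\begin{equation}\label{eq:toy}
\min_{-1\le\bx\le1}\ f(\bx)=H_\varepsilon(\bx-\theta),
\qquad
H_\varepsilon(t)=
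\begin{cases}
t^2/2, & |t|<\varepsilon,\\
\varepsilon|t|-\varepsilon^2/2, & |t|\ge\varepsilon .
\end{cases}
\end{equation}
The objective is convex and $1$-smooth, with minimizer $\theta$. The example of \citet{cls21} is the case $\theta=0$. As in their proof, the oracle always returns an endpoint $\pm1$; at $\bx=\theta$ it may return either one. Hence $\bv$ lies in the finite set
\[
\mV=\{\pm\beta_1\pm\dots\pm\beta_q\},
\qquad\text{and we put}\qquad
\delta=\min_{v\in\mV}|v-\theta| .
\]
By Lemma~\ref{lem:step}, a step that starts near $\theta$ has length about $\gamma_k|\bv-\theta|\ge\gamma_k\delta$. Its two ends therefore cannot both be much closer to $\theta$ than that.

\begin{proposition}[Lower bound]\label{prop:lower}
Run any FW-RK method on \eqref{eq:toy}, with any $c>0$ and any starting point. For all $k$ with $C\gamma_k\le1$,
\begin{equation}\label{eq:lower}
|\bx^{(k)}-\theta|+|\bx^{(k+1)}-\theta|\ \ge\ \delta\gamma_k-2C\gamma_k^2 .
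\end{equation}
In particular, if $\theta\notin\mV$, then $\sup_{k'>k}|\bx^{(k')}-\theta|=\Omega(1/k)$.
\end{proposition}

Appendix~\ref{app:lower} has the proof, which is one application of \eqref{eq:step}.

\paragraph{Recovering the original statement.}
\citet{cls21} call $\beta$ \emph{cancellable} when $0\in\mV$. Their Proposition~5.2 asserts that $\sup_{k'>k}|\bx^{(k')}|=\Omega(1/k)$ when $\theta=0$, $\bx^{(0)}=1$, $\beta$ is not cancellable, and
\begin{equation}\label{eq:pos}
0<q\,\Gamma(I+A^T\Gamma)^{-1}\beta<1\quad\text{at every step},\qquad \Gamma=\operatorname{diag}(\bar\gamma_i).
\end{equation}
This is contained in the case $\theta=0$ of Proposition~\ref{prop:lower}, which does not require \eqref{eq:pos}. If $\beta$ is cancellable, we choose another $\theta$, since at most $2^q$ values are excluded. Appendix~\ref{app:methods} gives one value that serves four standard schemes.

\paragraph{Objective values.}
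As in \citet{cls21}, a small $\varepsilon$ turns distance into relative objective error.

\begin{corollary}\label{cor:obj}
Fix any FW-RK method and any $\theta\in[0,1)\setminus\mV$, and let $\bx^{(0)}=1$. For every large enough $k$, problem \eqref{eq:toy} with $\varepsilon=c\delta/(6k)$ has
\[
\max_{j\in\{k,k+1\}}\ \frac{f(\bx^{(j)})-f^*}{f(\bx^{(0)})-f^*}\ \ge\ \frac{c\delta}{4k}.
\]
Thus no FW-RK method has worst-case relative error $o(1/k)$.
\end{corollary}

This is also proved in Appendix~\ref{app:lower}.

\paragraph{The constant is sharp.}
For (FW) with $c=2$, $\theta=0$ and $\bx^{(0)}=1$, substitution gives $\bx^{(2m)}=-\bx^{(2m+1)}=1/(2m+1)$. Here $\delta=1$, and both sides of \eqref{eq:lower} are asymptotic to $2/k$. The same run has $f(\bx^{(k)})=O(1/k^2)$ for each fixed $\varepsilon$. So $\varepsilon$ must depend on $k$ in the objective bound, both here and in the original. The distance bound holds on one fixed problem.

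\section{Discussion}

The lower bound never uses which endpoint the oracle returns, or the order of the scheme. The parameters $A$ and $\omega$ affect only the remainder in \eqref{eq:step}, while the leading term points at one of finitely many targets. If the solution is not among them, steps near it have length of order $1/k$, and the error cannot stay below that order. To escape this obstruction a method has to change the leading term, for example by averaging oracle answers over a growing number of steps, as in \citet{cs23}.

\appendix

\section{Standard Runge-Kutta schemes}\label{app:methods}

Of the four schemes listed by \citet{cls21}, the first three fall outside the hypotheses of their Proposition~5.2.
\begin{itemize}
\item The midpoint method has $\beta=(0,1)$. It violates \eqref{eq:pos}, since the first entry there is $-\bar\gamma_1\bar\gamma_2$.
\item The classical fourth-order method has $\beta=(1,2,2,1)/6$, which is cancellable.
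\item The $3/8$ rule has $\beta=(1,3,3,1)/8$, which is cancellable.
\item The fifth-order method has $\beta=(7,0,32,12,32,7)/90$.
\end{itemize}
Each element of $\mV$ is $1$ minus twice a sum of some of the weights. For these schemes $\mV$ is therefore contained in $\mathbb Z$, $\frac13\mathbb Z$, $\frac14\mathbb Z$ and $\frac1{45}\mathbb Z$, respectively. So Proposition~\ref{prop:lower} with $\theta=1/6$ gives the $\Omega(1/k)$ bound for all four.

\section{Proof of the positive result}\label{app:upper}

We show that $\bv$ solves the linear subproblem up to an error $O(\gamma)$. The rest is the usual recursion for an inexact oracle \citep{jaggi13}.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Use the notation of Lemma~\ref{lem:step}, and let $R=\max_{\bs\in\mD}\|\bs\|$. Then $r\le R+\|\bx\|$ and $\|\bv\|\le\|\beta\|_1R$. Once $C\gamma\le1/2$, \eqref{eq:step} gives
\[
\|\bx^{(k+1)}\|\le\Big(1-\frac\gamma2\Big)\|\bx\|+\frac\gamma2\,(2\|\beta\|_1+1)R
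\le\max\big\{\|\bx\|,\ (2\|\beta\|_1+1)R\big\}.
\]
So the iterates are bounded, and hence so are $r$ and $\bg=\nabla f(\bx)$. Implied constants below are independent of $k$.

Since $\bar\bx_1=\bx$, the point $\bs_1$ minimizes $\bg^T\bs$ over $\mD$. Likewise $\bs_i$ minimizes $\nabla f(\bar\bx_i)^T\bs$. Therefore
\[
0\le\bg^T(\bs_i-\bs_1)\le\big(\bg-\nabla f(\bar\bx_i)\big)^T(\bs_i-\bs_1)\le 2RL\|\bx-\bar\bx_i\|=O(\gamma).
\]
This estimate is two-sided, so it can be summed with weights $\beta_i$ of either sign. With $h_k=f(\bx^{(k)})-f^*$, convexity gives $\bg^T(\bs_1-\bx)\le-h_k$, and thus $\bg^T(\bv-\bx)\le-h_k+O(\gamma)$. By \eqref{eq:step}, $\bx^{(k+1)}-\bx=\gamma(\bv-\bx)+O(\gamma^2)$. Smoothness now yields a constant $M>0$ such that, for all $k\ge0$,
\[
h_{k+1}\le h_k+\bg^T(\bx^{(k+1)}-\bx)+\frac L2\|\bx^{(k+1)}-\bx\|^2\le(1-\gamma_k)h_k+M\gamma_k^2 .
\]
Let $K=\max\{h_0,\ cM/(c-1)\}$, so that $h_0\le K\gamma_0$ and $K-M\ge K/c$. If $h_k\le K\gamma_k$, then
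\[
h_{k+1}\le K\gamma_k\Big(1-\frac{\gamma_k}{c}\Big)\le\frac{K\gamma_k}{1+\gamma_k/c}=K\gamma_{k+1}.
\]
Hence $h_k\le K\gamma_k=O(1/k)$.
\end{proof}

\section{Proof of the negative result}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $e_k=\bx^{(k)}-\theta$ and $\gamma=\gamma_k$. The left side of \eqref{eq:step} equals $|e_{k+1}-(1-\gamma)e_k-\gamma(\bv-\theta)|$. Also $\bv\in\mV$ and $r\le2+|e_k|$. By the triangle inequality and $C\gamma\le1$,
\[
\gamma\delta\le\gamma|\bv-\theta|
\le|e_{k+1}|+(1-\gamma)|e_k|+C\gamma^2\big(2+|e_k|\big)
\le|e_{k+1}|+|e_k|+2C\gamma^2 .
\]
This is \eqref{eq:lower}. Applied at step $k+1$, it gives $\sup_{k'>k}|e_{k'}|\ge(c\delta/2-o(1))/k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:obj}]
Neither $C$ nor $\delta$ depends on $\varepsilon$. So for all large $k$ and every $\varepsilon$, \eqref{eq:lower} gives some $j\in\{k,k+1\}$ with $|e_j|\ge c\delta/(3k)$. We have $f^*=0$ and $\varepsilon|t|-\varepsilon^2/2\le H_\varepsilon(t)\le\varepsilon|t|$ for all $t$. In particular $0<f(\bx^{(0)})\le\varepsilon$, and with $\varepsilon=c\delta/(6k)$,
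\[
\frac{f(\bx^{(j)})}{f(\bx^{(0)})}\ge|e_j|-\frac\varepsilon2\ge\frac{c\delta}{3k}-\frac{c\delta}{12k}=\frac{c\delta}{4k}.\qedhere
\]
\end{proof}

\end{document}
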